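\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\title{Pareto Optimality of Long-Horizon Multi-Objective Learning Model Predictive Control with Strongly Convex Analytic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-Objective Learning Model Predictive Control, due to Nair, Vallon and Borrelli, lets a constrained linear system repeat a task without worsening any of several convex costs. We study the limit of this learning process when the goal lies in the interior of the constraints. For a controllable system whose stage costs are strongly convex, and real analytic near the goal, we prove that every sufficiently long fixed horizon $N$ makes the closed-loop trajectories converge to an exactly Pareto optimal trajectory. The error after $j$ iterations is at most $(C\gamma^N)^j$, where $\gamma<1$. For convex quadratic costs, one of them positive definite, we give an explicit horizon beyond which every limit point is Pareto optimal. This horizon does not depend on the number of objectives. Analyticity cannot be replaced by smoothness: one scalar system with two strongly convex $C^\infty$ costs has, for every horizon, a starting state and a dominated trajectory that the controller repeats forever. The example also refutes the earlier Pareto optimality theorem as it was stated.
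\end{abstract}

\section{Introduction}

A system that performs one task many times can use the record of its earlier runs to do better on the next. Learning Model Predictive Control (LMPC) \cite{RB18,RB17} turns this record into the terminal set and terminal cost of a predictive controller. Nair, Vallon and Borrelli \cite{NVB} extended the method to several convex objectives. Their Multi-Objective LMPC (MO-LMPC) is recursively feasible, and no objective increases from one run, or iteration, to the next. Their main result \cite[Thm.~3]{NVB} asserts that if one stage cost is strongly convex and the closed-loop trajectory stops changing after finitely many iterations, then that trajectory is Pareto optimal. It does not address whether the trajectories converge, how fast they do so, or limits that are reached only asymptotically.

The closest other result concerns a single quadratic objective. Rosolia et al.\ \cite{RLMFJ} prove that a fixed point of LMPC is optimal under a linear independence constraint qualification (LICQ), and they show numerically that active constraints can stall a short-horizon controller. Without learning, Gr\"une and Stieler \cite{GS} use a recursive bound on each objective to obtain approximate Pareto optimality over the infinite horizon; see \cite{EGKS,HF} for later stability results under weaker conditions. A recent learning scheme for dynamic games \cite{PB} guarantees feasibility and non-increasing costs for each player. We know of no earlier proof that MO-LMPC converges to the Pareto frontier.

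Several objectives cause a difficulty that is absent for one. Each predicted trajectory is optimal for some weighted sum of the costs, but the weights vary along the task. If distant parts of the task use different weights, a trade between those parts can improve every objective, although no single prediction window contains that trade. Our proofs show when such trades can be excluded. The controller is that of \cite{NVB}, and the goal is always assumed to be interior to the constraints. The contributions are:
\begin{enumerate}
\item geometric convergence to an exactly Pareto optimal trajectory for all sufficiently long horizons, if the system is controllable and the stage costs are strongly convex and analytic near the goal (Thm.~\ref{thm:main}). No fixed point, LICQ or differentiability away from the goal is assumed;
\item Pareto optimality of all limit points beyond an explicit horizon, if the costs are convex quadratics and one of them is positive definite (Thm.~\ref{thm:quad}). Controllability is not needed. For limit points that do not touch the constraints, $N\ge 6n+1$ suffices, where $n$ is the state dimension;
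\item examples showing that the first result fails for $C^\infty$ costs, and that \cite[Thm.~3]{NVB} is false for every horizon without further hypotheses (Thm.~\ref{thm:stall}).
\end{enumerate}

\textit{\textbf{Running Example:} A gantry crane moves a load between the same two positions all day. The operator wants the load to settle quickly and the motors to stay cool, and accepts a new motion only if it is no worse on either count. The question is whether learning leaves any improvement of this kind unused.}

\textit{Notation:} The Euclidean norm is $|\cdot|$, and $\|\bz\|^2=\sum_t|z_t|^2$ for a sequence $\bz$. Intervals $[a,b]$ consist of integers. Vector inequalities hold componentwise. We write $\Delta=\{w\in\R^M: w\ge0,\ \sum_iw_i=1\}$.

\section{Problem Formulation}

The system and its constraints are
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad z_t=(x_t,u_t)\in\cZ=\mathcal X\times\mathcal U,
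\end{equation}
where $\mathcal X\subset\R^n$ and $\mathcal U\subset\R^m$ are polytopes. Coordinates are chosen so that the goal equilibrium is $z=0$. A \emph{trajectory} is a sequence $\bz=(z_t)_{t\ge0}$ obeying the dynamics. It is \emph{feasible} if it stays in $\cZ$. The stage costs $h_i:\R^{n+m}\to\R$, $i\in[1,M]$, are convex and nonnegative, with $h_i(0)=0$. We set
\[
h=(h_1,\dots,h_M),\qquad V(\bz)=\sum_{t\ge0}h(z_t),\qquad h_w=w^\top h,\qquad V_w(\bz)=\sum_{t\ge 0}h_w(z_t).
\]

\begin{assumption}\label{as:base}
There are $r,\mu>0$ such that $\cZ$ contains the ball $\{|z|\le r\}$ and $h_1-\mu|\cdot|^2$ is convex.
\end{assumption}

We often use the following standard consequence of strong convexity. If $P$ is linear, $f-\mu\|P\cdot\|^2$ is convex on a convex set, and $y^\star$ minimizes $f$ on that set, then
\begin{equation}\label{eq:growth}
f(y)-f(y^\star)\ge\mu\|P(y-y^\star)\|^2
\end{equation}
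on the set. In particular $h_1(z)\ge\mu|z|^2$, so trajectories of finite cost belong to $\ell^2$ and tend to the goal.

\subsection{Multi-Objective Optimization}

Every iteration starts at the same state $x_S$. Since the system is deterministic, comparing policies at $x_S$ amounts to comparing trajectories.

\begin{definition}
A cost vector $v'$ \emph{dominates} $v$ if $v'\le v$ and $v'\ne v$. A feasible trajectory from $x_S$ is \emph{Pareto optimal} if its cost is not dominated by that of another feasible trajectory from $x_S$.
\end{definition}

\section{Multi-Objective LMPC}

We recall the controller of \cite{NVB}. Let $\bz^j$ be the closed-loop trajectory of iteration $j$, and let $\tau^j_t=\sum_{s\ge t}h(z^j_s)$ be its cost-to-go.

\begin{assumption}\label{as:init}
The trajectory $\bz^0$ is feasible, starts at $x_S$, and satisfies $V_i(\bz^0)\le E$ for all $i$, where $0<E<\infty$.
\end{assumption}

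At iteration $j\ge1$ the safe set and the interpolated costs are described together by
\[
\cS^j=\operatorname{conv}\bigl(\{(0,0)\}\cup\{(x^l_s,\tau^l_s): 0\le l<j,\ s\ge0\}\bigr)\subset\R^n\times\R^M .
\]
Including the origin, which is the limit of the stored pairs, just closes the convex hull, as in \cite{RLMFJ}. Thus $\cS^j$ is compact.

A \emph{plan} at time $t$ consists of state-input pairs $y_t,\dots,y_{t+N-1}\in\cZ$ that obey the dynamics and lead from $x^j_t$ to a state $\xi$, together with a vector $q$ such that $(\xi,q)\in\cS^j$. Its cost is
\[
J=\sum_{s=t}^{t+N-1}h(y_s)+q\in\R^M .
\]
Given $\alpha\in\Delta$ with positive entries, MO-LMPC solves
\begin{equation}\label{eq:mpc}
\min_{\text{plans}}\ \alpha^\top J\quad\text{s.t.}\quad J\le\beta^j_t .
\end{equation}
Let $\by^{j,t}$ and $J^j_t$ be the prediction and the cost of any minimizer. The applied input and the budgets are given by
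\begin{equation}\label{eq:loop}
z^j_t=y^{j,t}_t,\qquad \beta^j_0=V(\bz^{j-1}),\qquad \beta^j_{t+1}=J^j_t-h(z^j_t).
\end{equation}

Part (i) of the next lemma is contained in \cite[Thms.~1 and 2]{NVB}. We repeat the short argument because its shifted plan is needed later.

\begin{lemma}\label{lem:basic}
Let Assumptions \ref{as:base} and \ref{as:init} hold, and let $j\ge1$, $t\ge0$.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:mpc} has a minimizer, and $W^j_t=\sum_{s<t}h(z^j_s)+J^j_t$ satisfies
\begin{equation}\label{eq:chain}
V(\bz^j)\le W^j_{t+1}\le W^j_t\le V(\bz^{j-1}).
\end{equation}
In particular $\tau^j_t\le J^j_t\le(E,\dots,E)$.
\item[(ii)] No plan has a cost dominating $J^j_t$. Moreover, there is $w^j_t\in\Delta$ such that $(w^j_t)^\top J^j_t\le(w^j_t)^\top J$ for every plan, whether or not it respects the budget.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At $t=0$, the first $N$ steps of $\bz^{j-1}$ with terminal pair $(x^{j-1}_N,\tau^{j-1}_N)$ form a plan of cost $\beta^j_0$. Given the minimizer at time $t$, write its terminal pair as $\sum\lambda^l_s(x^l_s,\tau^l_s)$, with $\lambda\ge0$ and $\sum\lambda^l_s\le1$. Delete its first step, append $\sum\lambda^l_sz^l_s$, and take the terminal pair $\sum\lambda^l_s(x^l_{s+1},\tau^l_{s+1})$. By Jensen's inequality this \emph{shifted plan} costs at most $\beta^j_{t+1}$. Minimizers exist by compactness. The budget constraints give the last two inequalities in \eqref{eq:chain}. The first follows from $W^j_{t+1}\ge W^j_{t'}\ge\sum_{s<t'}h(z^j_s)$ for all $t'>t$.

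(ii) A dominating plan would respect the budget and have a smaller objective. The set of vectors lying above the cost of some plan is convex, and it therefore misses the open convex set of vectors lying strictly below $J^j_t$ in every component. A separating hyperplane gives $w^j_t$.
\end{proof}

\subsection{Properties for Analytic Costs}

\begin{assumption}\label{as:analytic}
The pair $(A,B)$ is controllable. For every $i$, the function $h_i-\mu|\cdot|^2$ is convex and $h_i$ is real analytic in a neighborhood of the origin.
\end{assumption}

Assumptions \ref{as:base}--\ref{as:analytic} hold throughout this subsection, and the constants $\rho,\gamma,C,C_k,N_k$ depend only on $A,B,\cZ,h,\mu,E$.

Let $w\in\Delta$, and suppose that some feasible trajectory from $x$ has $V_w\le E$. Then $V_w$ has a minimizer among the feasible trajectories from $x$, by compactness of $\cZ$ and Fatou's lemma. It is unique by \eqref{eq:growth}. We call any such minimizer an \emph{extremal}. The zero trajectory is an extremal, tails of extremals are extremals, and every extremal has $\|\bzeta\|^2\le E/\mu$.

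The following lemma is the central step. It says that two extremals which are close cannot concentrate their difference at late times, however different their weights are. The use of a finitely generated ideal is borrowed from Bautin's method for bounding all Taylor coefficients of an analytic family by finitely many of them \cite{FY,Yom}.

\begin{lemma}\label{lem:rigid}
There are $C_1>0$ and $0<\rho<1$ such that any two extremals, with arbitrary weights and initial states, satisfy
\[
|\zeta_s-\zeta'_s|\le C_1\rho^s\,\|\bzeta-\bzeta'\|\qquad\forall s\ge0 .
\]
\end{lemma}

\begin{proof}
We use two classical facts. The first is the analytic implicit function theorem \cite[Ch.~4]{BT}: if an analytic map $\Psi(v,\theta)$ between Banach spaces vanishes at a point where $\partial_v\Psi$ is an isomorphism, then $\Psi=0$ has a local analytic solution $v(\theta)$ through that point. The second is that every ideal in the ring of germs of real analytic functions at a point of $\R^d$ is finitely generated \cite{Ruiz}.

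\emph{Step 1: extremals near the goal depend analytically on state and weight.}
Choose $K$ with $(A+BK)^n=0$ and substitute $u_t=Kx_t+v_t$. The trajectories from $x$ become $\bz=\Gamma x+\cT\bv$. Here $\Gamma x$ vanishes for $t\ge n$, and $\cT$ is a block Toeplitz matrix whose $(s,t)$ block vanishes unless $0\le s-t\le n$. Since $v_t=u_t-Kx_t$, the operator $\cT$ is bounded below on $\ell^2$, and $\bz\in\ell^2$ if and only if $\bv\in\ell^2$. As $\nabla^2h_w(0)\succeq2\mu I$, the operators
\[
\mathcal L_w=\cT^\top\operatorname{diag}\bigl(\nabla^2h_w(0),\nabla^2h_w(0),\dots\bigr)\cT,\qquad w\in\Delta,
\]
have uniformly bounded inverses on $\ell^2$. Their blocks are uniformly bounded and vanish for $|s-t|>n$.

Let $Y$ denote the Hilbert space of sequences, with entries of the appropriate dimension, under the norm $\|\bz\|_\rho^2=\sum_t\rho^{-2t}|z_t|^2$. Conjugation by $\operatorname{diag}(\rho^{-t})$ multiplies the $(s,t)$ block of $\mathcal L_w$ by $\rho^{t-s}$, so it changes $\mathcal L_w$ by $O(\rho^{-n}-1)$ in operator norm. We fix $\rho<1$ so close to $1$ that every $\mathcal L_w$ is invertible on $Y$.

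Near the origin, $\nabla h_i(z)=\sum_{k\ge1}P_{ik}(z,\dots,z)$, where $P_{ik}$ is $k$-linear with norm at most $c^k$ for some $c$. Because $\sup_t|z_t|\le\|\bz\|_\rho$, applying $P_{ik}$ entry by entry gives a $k$-linear map $Y^k\to Y$ with the same bound. The banded operators $\cT,\cT^\top$ are bounded on $Y$. Hence
\[
\Psi(\bv,x,w)=\cT^\top\bigl(\nabla h_w((\Gamma x+\cT\bv)_t)\bigr)_{t\ge0}
\]
is an analytic map into $Y$ for small $(\bv,x)\in Y\times\R^n$ and $w\in\R^M$. It satisfies $\Psi(0,0,w)=0$, and $\partial_{\bv}\Psi(0,0,w)=\mathcal L_w$ for $w\in\Delta$.

For each $w^\circ\in\Delta$ we thus obtain an analytic solution $\bv(x,w)$ near $(0,w^\circ)$, with $\bv(0,w^\circ)=0$. Put $Z(x,w)=\Gamma x+\cT\bv(x,w)\in Y$. On a smaller neighborhood $\|Z\|_\rho<r$, so $Z$ is feasible. Any $\ell^2$ trajectory from $x$ has the form $Z+\cT\bv'$ with $\bv'\in\ell^2$. For $w\in\Delta$, convexity and $\Psi=0$ give $V_w(Z+\cT\bv')\ge V_w(Z)$. So $Z(x,w)$ is the minimizer of $V_w$ from $x$.

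\emph{Step 2: the estimate near the goal.}
We claim that there is $\nu\ge1$ such that
\begin{equation}\label{eq:local}
\|\bzeta-\bzeta'\|_\rho\le\nu\|\bzeta-\bzeta'\|
\end{equation}
for all extremals whose initial states have norm at most $1/\nu$. Otherwise there is a violating pair for each integer $\nu$, with states and weights $\theta_\nu=(x_\nu,w_\nu,x'_\nu,w'_\nu)$. Along a subsequence, $\theta_\nu\to\theta=(0,w,0,w')$. By Step 1, for large $\nu$ the difference of the pair is $F(\theta_\nu)$, where $F$ is one analytic $Y$-valued map defined near $\theta$. The vectors $f_\nu=F(\theta_\nu)/\|F(\theta_\nu)\|_\rho$ satisfy $\|f_\nu\|_\rho=1$ and $\|f_\nu\|<1/\nu$. They tend to zero entry by entry, and hence weakly in $Y$.

The germs at $\theta$ of the functions $\langle g,F\rangle_\rho$, $g\in Y$, generate an ideal. Finitely many of them, given by $g_1,\dots,g_d$, already generate it. Put
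\[
\epsilon_\nu=1/\nu+\max_{k\le d}|\langle g_k,f_\nu\rangle_\rho|,
\]
so that $\epsilon_\nu\to0$. For each $g\in Y$ we have $\langle g,F\rangle_\rho=\sum_ka_k\langle g_k,F\rangle_\rho$ near $\theta$, with analytic $a_k$. Therefore $\langle g,f_\nu\rangle_\rho/\epsilon_\nu$ is bounded in $\nu$. By the uniform boundedness principle, $f_\nu/\epsilon_\nu$ is bounded in $Y$. Its norm is $1/\epsilon_\nu\to\infty$, a contradiction.

\emph{Step 3: arbitrary extremals.}
Since $\|\bzeta\|^2+\|\bzeta'\|^2\le2E/\mu$, there is a time $s_0\le2E\nu^2/\mu$ at which both states have norm at most $1/\nu$. Applying \eqref{eq:local} to the tails gives $|\zeta_s-\zeta'_s|\le\nu\rho^{s-s_0}\|\bzeta-\bzeta'\|$ for $s\ge s_0$. The same inequality is trivial for $s<s_0$. Take $C_1=\nu\rho^{-2E\nu^2/\mu}$.
\end{proof}

We now attach an extremal to each step of the controller. Let $\bzeta^{j,t}=(\zeta^{j,t}_s)_{s\ge t}$ be the extremal from $x^j_t$ with weight $w=w^j_t$, indexed by task time. Define $D^j_t\ge0$ by
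\[
\mu\,(D^j_t)^2=w^\top J^j_t-V_w(\bzeta^{j,t}).
\]
By Lemma~\ref{lem:basic}(i), the extremal exists and the right side lies between $0$ and $E$. From $\tau^j_t\le J^j_t$ and \eqref{eq:growth},
\begin{align}
&\sum_{s\ge t}|z^j_s-\zeta^{j,t}_s|^2\le(D^j_t)^2,\label{eq:near}\\
&\|\by-\bzeta^{j,0}\|\le D^j_0\quad\text{for every feasible $\by$ from $x_S$ with }V(\by)\le V(\bz^j).\label{eq:trap}
\end{align}
The next lemma bounds $D^j_t$ using only times beyond the horizon.

\begin{lemma}\label{lem:splice}
There are $C_2,N_1$ such that, if $N\ge N_1$ and $\bar\bz$ is either $\bz^{j-1}$ or the zero trajectory, then
\[
D^j_t\le C_2\Bigl(\sum_{s\ge t+N}|\bar z_s-\zeta^{j,t}_s|^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $\bzeta=\bzeta^{j,t}$ and $w=w^j_t$, and call the square root $\delta$. Choose $0<\epsilon\le r/2$ and $\Lambda$ such that every $h_i$ is analytic with $\nabla^2h_i\preceq\Lambda I$ on $\{|z|\le2\epsilon\}$. Lemma~\ref{lem:rigid} with $\bzeta'=0$ gives $N_1\ge n$ such that $|\zeta_s|\le\epsilon$ for $s\ge t+N_1-n$.

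Set $d_s=0$ for $s<t+N-n$ and $d_s=\bar z_s-\zeta_s$ for $s\ge t+N$. By controllability the remaining $n$ entries can be chosen so that $\bd$ obeys the dynamics, starts at the zero state, and has $\|\bd\|\le c\delta$, where $c$ depends only on $(A,B)$.

If $c\delta>\epsilon$, then $\mu(D^j_t)^2\le E\le Ec^2\delta^2/\epsilon^2$. If $c\delta\le\epsilon$, both $\bzeta+\bd$ and $\bzeta-\bd$ are feasible from $x^j_t$. The first coincides with $\bar\bz$ from time $t+N$ on, so it defines a plan of cost $V(\bzeta+\bd)$. Lemma~\ref{lem:basic}(ii) and $V_w(\bzeta-\bd)\ge V_w(\bzeta)$ yield
\[
\mu(D^j_t)^2\le V_w(\bzeta+\bd)+V_w(\bzeta-\bd)-2V_w(\bzeta)\le\Lambda c^2\delta^2 .\qedhere
\]
\end{proof}

\begin{theorem}[Geometric Convergence to a Pareto Optimum]\label{thm:main}
Let Assumptions \ref{as:base}--\ref{as:analytic} hold. There are $C>0$, $0<\gamma<1$ and $N_0$, with $C\gamma^{N_0}<1$, such that for every $N\ge N_0$ the trajectories of MO-LMPC \eqref{eq:mpc}--\eqref{eq:loop} converge to a Pareto optimal trajectory $\bz^\infty$, and
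\[
\|\bz^j-\bz^\infty\|+|V(\bz^j)-V(\bz^\infty)|\le(C\gamma^N)^j\qquad\forall j\ge1 .
\]
The constants do not depend on $\alpha$, and they depend on $x_S$ and $\bz^0$ only through $E$.
\end{theorem}

\begin{proof}
We show that a weighted maximum of the quantities $D^j_t$ contracts with $j$. Fix $\rho<\gamma<1$, let $N\ge N_1$, and put
\[
\eta^j_t=\max_{k\le t}\gamma^{-k}D^j_k,\qquad\eta^j=\sup_t\eta^j_t\quad(j\ge1),\qquad\eta^0=\sqrt{E/\mu}.
\]

We first compare extremals within one iteration. By \eqref{eq:near}, the extremal $\bzeta^{j,k}$ and the tail of $\bzeta^{j,k-1}$ from time $k$ are within $\ell^2$ distance $D^j_k+D^j_{k-1}$. Apply Lemma~\ref{lem:rigid} to each such pair and sum over $k$. For $s\ge t$ this gives
\begin{equation}\label{eq:drift}
|\zeta^{j,t}_s-\zeta^{j,0}_s|\le\sum_{k=1}^tC_1\rho^{s-k}\,2\gamma^{k-1}\eta^j_t\le C_3\gamma^s\eta^j_t,\qquad C_3=\frac{2C_1}{\gamma-\rho}.
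\end{equation}

Next we compare successive iterations. Let $j\ge2$. Taking $\by=\bz^j$ in \eqref{eq:trap}, for both $j$ and $j-1$, gives $\|\bzeta^{j,0}-\bzeta^{j-1,0}\|\le D^j_0+D^{j-1}_0$. For $s\ge t$ write
\[
\zeta^{j,t}_s-z^{j-1}_s=(\zeta^{j,t}_s-\zeta^{j,0}_s)+(\zeta^{j,0}_s-\zeta^{j-1,0}_s)+(\zeta^{j-1,0}_s-\zeta^{j-1,s}_s)+(\zeta^{j-1,s}_s-z^{j-1}_s).
\]
Bound the first and third terms by \eqref{eq:drift}, the second by Lemma~\ref{lem:rigid}, and the fourth by \eqref{eq:near}. With $\bar\bz=\bz^{j-1}$ and $C_4=1+C_1+C_3$, we get
\begin{equation}\label{eq:compare}
|\zeta^{j,t}_s-\bar z_s|\le C_4\gamma^s(\eta^j_t+\eta^{j-1})\qquad\forall s\ge t .
\end{equation}
For $j=1$ the same inequality holds with $\bar\bz=0$, by \eqref{eq:drift} and $|\zeta^{1,0}_s|\le C_1\rho^s\eta^0$.

Insert \eqref{eq:compare} into Lemma~\ref{lem:splice}. With $C_5=C_2C_4/\sqrt{1-\gamma^2}$,
\[
\gamma^{-t}D^j_t\le C_5\gamma^N(\eta^j_t+\eta^{j-1}).
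\]
The right side is nondecreasing in $t$, so it also bounds the finite number $\eta^j_t$. If $2C_5\gamma^N<1$, it follows that $\eta^j_t\le2C_5\gamma^N\eta^{j-1}$ for every $t$. By induction,
\[
D^j_0\le\eta^j\le\eta^0(2C_5\gamma^N)^j .
\]

By \eqref{eq:chain} and \eqref{eq:trap}, all $\bz^k$ with $k\ge j$ lie within $\eta^j$ of $\bzeta^{j,0}$. So $\bz^j$ and $\bzeta^{j,0}$ converge in $\ell^2$ to the same feasible trajectory $\bz^\infty$, and $\|\bz^j-\bz^\infty\|\le2\eta^j$. Fatou's lemma gives $V(\bz^\infty)\le V(\bz^j)$ for all $j$. If a feasible $\by$ from $x_S$ has $V(\by)\le V(\bz^\infty)$, then \eqref{eq:trap} applies to $\by$ for every $j$, which forces $\by=\bz^\infty$. Hence $\bz^\infty$ is Pareto optimal.

Finally, each $h_i$ is Lipschitz on $\cZ$ and has gradient $O(|z|)$ near the origin. Thus $|h(z)-h(z')|\le C_6(|z|+|z'|)|z-z'|$ on $\cZ$. The Cauchy--Schwarz inequality gives $|V(\bz^j)-V(\bz^\infty)|\le4C_6\eta^0\eta^j$. It remains to choose $C$, and then $N_0$, large enough.
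\end{proof}

\begin{remark}
The proof uses only the budget constraint and the existence of $w^j_t$. The theorem therefore also holds if $\alpha$ changes arbitrarily with $j$ and $t$, provided its entries stay positive.
\end{remark}

When only one cost is strongly convex, the same conclusion can be had by relaxing monotonicity slightly.

\begin{corollary}\label{cor}
Let Assumptions \ref{as:base} and \ref{as:init} hold, let $(A,B)$ be controllable, and let all $h_i$ be analytic near the origin. Fix $\epsilon>0$ and run MO-LMPC with the stage costs $h_i+\epsilon h_1$. For all sufficiently large $N$, depending on $\epsilon$, the trajectories converge geometrically to a trajectory that is Pareto optimal for the original costs. The cost $V_1$ never increases, and the increases of any other $V_i$ over all iterations total at most $\epsilon E$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} applies to the modified costs. A trajectory that dominates for the original costs also dominates for the modified ones. By \eqref{eq:chain}, $V_1$ is nonincreasing and $V_i(\bz^j)-V_i(\bz^{j-1})\le\epsilon(V_1(\bz^{j-1})-V_1(\bz^j))$. These nonnegative bounds sum to at most $\epsilon E$.
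\end{proof}

\subsection{Properties for Quadratic Costs}

\textit{\textbf{Running Example:} Settling of the load can be measured by a positive definite quadratic cost, and motor heating by $|u|^2$. The second cost is not strongly convex in $(x,u)$. Corollary~\ref{cor} would permit a small increase in heating. The result below permits none.}

In this subsection we drop Assumption~\ref{as:analytic}, keep Assumptions \ref{as:base} and \ref{as:init}, and suppose that
\begin{equation}\label{eq:quad}
h_i(z)=z^\top H_iz,\qquad H_i\succeq0,\qquad H_1\succeq\mu I .
\end{equation}
Write $\langle\bz,\bd\rangle_i=\sum_tz_t^\top H_id_t$. A \emph{limit point} is an entrywise limit of a subsequence of $(\bz^j)$. Limit points exist because $\cZ$ is compact. They are feasible, and by Fatou's lemma they cost no more than any $\bz^j$.

A \emph{variation} is an $\ell^2$ trajectory with zero initial state, not necessarily feasible. A variation $\bd$ is \emph{improving} at $\bz$ if
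\begin{enumerate}
\item[(I1)] $\langle\bz,\bd\rangle_1<0$, and for each $i$ either $\langle\bz,\bd\rangle_i<0$ or $H_id_t=0$ for all $t$;
\item[(I2)] for each $t$ there is $\epsilon>0$ with $z_t+\epsilon d_t\in\cZ$.
\end{enumerate}
Separating directions of descent from directions of constancy in this way follows \cite{BBZ}. If $\by$ dominates $\bz$, then $\bd=\by-\bz$ is improving, because $2\langle\bz,\bd\rangle_i+\langle\bd,\bd\rangle_i\le0$ for all $i$.

\begin{lemma}\label{lem:window}
At a limit point $\bz$, no improving variation is supported in $N$ consecutive times.
\end{lemma}

\begin{proof}
Compare the minimizer at time $t+1$ with the shifted plan. By \eqref{eq:growth} and \eqref{eq:chain},
\[
\alpha_1\mu\sum_{s=t+1}^{t+N-1}|y^{j,t+1}_s-y^{j,t}_s|^2\le\alpha^\top(W^j_t-W^j_{t+1})\le\alpha^\top\bigl(V(\bz^{j-1})-V(\bz^j)\bigr).
\]
The right side tends to zero as $j\to\infty$. Since $y^{j,s}_s=z^j_s$, we get $y^{j,t}_s\to z_s$ along the subsequence, for each $t$ and each $s\in[t,t+N-1]$.

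Suppose an improving $\bd$ is supported in $[t,t+N-1]$. For large $j$ in the subsequence, (I1) holds with $\by^{j,t}$ in place of $\bz$. So does (I2), because every inequality of the polytope that is active at $y^{j,t}_s$ is then active at $z_s$. The state of $\bd$ vanishes at times $t$ and $t+N$. For small $\epsilon>0$, therefore, $\by^{j,t}+\epsilon\bd$ with the unchanged terminal pair is a plan whose cost dominates $J^j_t$. This contradicts Lemma~\ref{lem:basic}(ii).
\end{proof}

We construct variations by filtering $\bz$ itself. For $p=(p_0,\dots,p_L)\in\R^{L+1}$, write $(p\star\bz)_t=\sum_lp_lz_{t+l}$. Sequences are taken to be zero at negative times.

\begin{lemma}\label{lem:filter}
Let $\bz$ be a limit point, let $0\le a<b$ with $b+L-a\le N$, and let $p\in\R^{L+1}$ satisfy the $2n$ linear equations
\begin{equation}\label{eq:ends}
\sum_lp_lx_{a+l}=0,\qquad\sum_lp_lx_{b+l}=0 .
\end{equation}
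Put $e_t=(p\star\bz)_t$ for $t\in[a,b-1]$ and $e_t=0$ otherwise, and put $d_t=-\sum_lp_le_{t-l}$. If $\bd$ satisfies (I2), then $\be=0$.
\end{lemma}

\begin{proof}
The sequence $p\star\bz$ obeys the dynamics, and its state vanishes at times $a$ and $b$. So $\be$ is a variation, and $\bd$ is a variation supported in $[a,b+L-1]$. Exchanging the order of summation gives
\[
\langle\bz,\bd\rangle_i=-\sum_t(p\star\bz)_t^\top H_ie_t=-\langle\be,\be\rangle_i\qquad\forall i .
\]
If this number is zero, then $H_i$ annihilates all entries of $\be$, and hence all entries of $\bd$. If $\be\ne0$, the number is negative for $i=1$. Then $\bd$ is improving, contrary to Lemma~\ref{lem:window}.
\end{proof}

\begin{theorem}[Explicit Horizon]\label{thm:quad}
Let Assumptions \ref{as:base} and \ref{as:init} hold with the costs \eqref{eq:quad}, for any $A$, $B$ and $M$. Let $\kappa$ be a positive integer with $\kappa\ge V_1(\bz^0)/(\mu r^2)$.
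\begin{enumerate}
\item[(i)] If $N\ge24n^2\kappa(\kappa+2)$, every limit point of MO-LMPC is Pareto optimal.
\item[(ii)] If $N\ge6n+1$, every limit point that stays in the interior of $\cZ$ is Pareto optimal.
\item[(iii)] Suppose also that $(A,B)$ is controllable and every $H_i\succ0$. If (i) or (ii) applies to a limit point $\bz$, then $\|\bz^j-\bz\|\to0$ and $V(\bz^j)\to V(\bz)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a limit point $\bz$. We show that it eventually leaves the boundary of $\cZ$, that its tail obeys a scalar linear recurrence, and that any improving variation can then be shortened until it contradicts Lemma~\ref{lem:window}.

Call a time $t$ \emph{active} if $z_t$ lies on the boundary of $\cZ$. Condition (I2) holds automatically at all other times. An active time has $|z_t|\ge r$, and $\|\bz\|^2\le\kappa r^2$, so there are at most $\kappa$ active times.

\emph{Step 1: there is $T\le N-3n$ such that no time $t\ge T$ is active.}
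In case (ii) take $T=0$. In case (i) let $L=24n^2\kappa$, and call $a$ \emph{free} if $[a,a+L-1]$ contains no active time. For any $s\ge0$, one of $s,s+L,\dots,s+\kappa L$ is free. Choose a free $T\le\kappa L\le N-3n$.

Suppose there is an active time after $T$, and let $s$ be the first. Then $s\ge T+L$, and $a=s-L$ is free. Choose a free $b$ with $s<b\le s+\kappa L$. We have $b+L-a\le(\kappa+2)L\le N$.

Let $\Pi$ be the orthogonal projection of $\R^{L+1}$ onto the orthogonal complement of the solutions of \eqref{eq:ends}. Its trace is at most $2n$, so $\Pi_{kk}\le2n/(L+1)$ for some $k\in[0,L]$. Let $\pi$ be column $k$ of $\Pi$, and let $p$ be the $k$th coordinate vector minus $\pi$. Then $p$ solves \eqref{eq:ends}. From $|\pi|^2=\Pi_{kk}$ we obtain
\[
\sum_l|\pi_l|\le\sqrt{2n},\qquad|\pi|\,\|\bz\|\le\delta:=\frac{r}{\sqrt{12n}} .
\]
Define $\be$ and $\bd$ as in Lemma~\ref{lem:filter}. By the Cauchy--Schwarz inequality,
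\begin{equation}\label{eq:approx}
|e_t-z_{t+k}|\le\delta\qquad\forall t\in[a,b-1].
\end{equation}
Thus $\be$ is the sum of a sequence of norm at most $\|\bz\|$ and a sequence with entries of norm at most $\delta$. It follows that $|\sum_l\pi_le_{t-l}|\le\delta+\sqrt{2n}\,\delta$ for all $t$.

Because $a$ and $b$ are free, every active $t\in[a,b+L-1]$ lies in $[a+L,b-1]$, so that $t-k\in[a,b-1]$. For such $t$,
\[
|z_t+d_t|\le|z_t-e_{t-k}|+\Bigl|\sum_l\pi_le_{t-l}\Bigr|\le(2+\sqrt{2n})\,\delta\le\frac{2+\sqrt2}{\sqrt{12}}\,r<r .
\]
Hence (I2) holds, and Lemma~\ref{lem:filter} gives $\be=0$. Now \eqref{eq:approx} at $t=s-k$ gives $|z_s|\le\delta<r$, although $s$ is active. This contradiction completes Step 1.

\emph{Step 2: there is a nonzero $p\in\R^{2n+1}$ with $(p\star\bz)_t=0$ for all $t\ge T$.}
In both cases $N\ge6n+1$. For $a\ge T$, apply Lemma~\ref{lem:filter} with $L=2n$ and $b=a+4n+1$. The equations \eqref{eq:ends} have a nonzero solution $p^a$, and (I2) is automatic. So $p^a\star\bz$ vanishes on $[a,a+4n]$.

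Take $p=p^T$, and suppose that $s$ is the first time $s\ge T$ with $(p\star\bz)_s\ne0$. Then $s>T+4n$. Let $\tilde p=p^{s-2n}$, with last nonzero entry $\tilde p_k$. Scalar filters commute, so
\[
\tilde p_k\,(p\star\bz)_s=\bigl(\tilde p\star(p\star\bz)\bigr)_{s-k}=\bigl(p\star(\tilde p\star\bz)\bigr)_{s-k}=0 .
\]
The last equality holds because $\tilde p\star\bz$ vanishes on $[s-2n,s+2n]$. This is a contradiction. From now on, let $p_k$ be the last nonzero entry of $p$, scaled to equal $1$.

\emph{Step 3: an improving variation can be given finite support.}
Suppose $\bz$ is dominated, and let $\bd$ be an improving variation, with states $\xi_t$. Choose times $t_l$ such that the $\xi_{t_l}$ form a basis of the span of all the $\xi_t$. For large $S$ write $\xi_S=\sum_lc_l\xi_{t_l}$. The coefficients tend to zero as $S\to\infty$. Define
\[
d'_t=d_t-\sum_lc_ld_{t-S+t_l}\quad(t<S),\qquad d'_t=0\quad(t\ge S).
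\]
This is a variation, since the first expression has zero state at time $S$. For large $S$ it agrees with $\bd$ before time $T$, and it converges to $\bd$ in $\ell^2$. Its entries are linear combinations of entries of $\bd$. Hence it is improving for large $S$.

\emph{Step 4: the support can be shortened.}
Among the finitely supported improving variations, choose $\bd$ whose last nonzero entry $d_S$ occurs earliest, and again call its states $\xi_t$. Lemma~\ref{lem:window} gives $S\ge N\ge T+3n$. The $n+1$ states $\xi_{S-n},\dots,\xi_S$ are linearly dependent. So there are $s\in[S-n,S]$ and coefficients with $\xi_s+\sum_{l=1}^{S-s}c_l\xi_{s+l}=0$. Put
\[
g_t=d_t+\sum_{l=1}^{S-s}c_ld_{t+l}\quad(t\ge s),\qquad g_t=0\quad(t<s),\qquad f_t=\sum_{l=0}^kp_lg_{t+k-l}.
\]
Then $\mathbf g$ and $\mathbf f$ are variations, supported in $[S-n,S]$ and $[S-3n,S]$ respectively, and $f_S=g_S=d_S$. By Step 2,
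\[
\langle\bz,\mathbf f\rangle_i=\sum_{t=S-n}^S(p\star\bz)_{t-k}^\top H_ig_t=0\qquad\forall i .
\]
Also, $\mathbf f$ vanishes before time $T$, and its entries are linear combinations of entries of $\bd$. So $\bd-\mathbf f$ is improving and ends before time $S$. This contradiction proves (i) and (ii).

\emph{Step 5: proof of (iii).}
If $|x^j_t|$ is small, controllability gives a plan that reaches the origin in $n$ steps and costs $O(|x^j_t|^2)$ in every objective. Lemma~\ref{lem:basic} and $H_i\succ0$ then give $\sum_{s\ge t}|z^j_s|^2\le c|x^j_t|^2$, with $c$ independent of $j$ and $t$. Every limit point tends to the origin, so every entrywise convergent subsequence converges in $\ell^2$. All limit points therefore have the cost $\lim_jV(\bz^j)$. If one of them differed from $\bz$, its midpoint with $\bz$ would dominate $\bz$. Thus $\bz$ is the only limit point, and (iii) follows.
\end{proof}

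\section{Examples}

We now show that some hypothesis beyond smoothness and strong convexity is needed. Take $M=2$ and
\begin{equation}\label{eq:ex}
x_{t+1}=x_t+u_t,\qquad|x_t|\le2,\quad|u_t|\le2,\qquad h_i(x,u)=x^2+2u^2+\phi_i(x).
\end{equation}
We say that MO-LMPC \emph{stalls} at $\bar\bz$ if $\bz^0=\bar\bz$ gives $\bz^j=\bar\bz$ for all $j$ and all $\alpha$, although a feasible trajectory from the same state is strictly better in both objectives.

\begin{theorem}[Dominated Fixed Points]\label{thm:stall}
In both statements below, $h_1$ and $h_2$ are strongly convex with $\mu=1/2$, Assumptions \ref{as:base} and \ref{as:init} hold with $r=2$ and $E=3$, and the stalled trajectory never touches the constraints.
\begin{enumerate}
\item[(i)] There is one pair of $C^\infty$ functions $\phi_1,\phi_2$ such that, for every $N\ge1$, MO-LMPC with horizon $N$ stalls at a trajectory from $x_S=2^{-N^2}$.
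\item[(ii)] For every $N\ge2$ there are polynomials $\phi_1,\phi_2$, with arbitrarily small coefficients, for which MO-LMPC with horizon $N$ stalls at some trajectory.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bar\bz$ be a trajectory of finite cost in the interior of the constraints. The identity $x_s^2+2u_s^2=2x_s^2-2x_{s+1}^2+(2x_{s+1}-x_s)^2$ gives its cost-to-go,
\begin{equation}\label{eq:ctg}
\bar\tau_{s,i}=2\bar x_s^2+\sum_{k\ge s}\bigl[(2\bar x_{k+1}-\bar x_k)^2+\phi_i(\bar x_k)\bigr].
\end{equation}
Use the states as independent variables. For $s\ge1$, the derivative of $V$ with respect to $x_s$ is the vector $g_s\in\R^2$ with entries
\[
g_{s,i}=10\bar x_s-4\bar x_{s-1}-4\bar x_{s+1}+\phi_i'(\bar x_s).
\]
Suppose that $\bar x_{s+1}=\bar x_s/2$ for $s\ge N-1$, that the $g_s$ span $\R^2$, and that for every $t$ some $w\in\Delta$ has these two properties:
\begin{enumerate}
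\item[(P1)] $w^\top g_s=0$ for $t<s<t+N$;
\item[(P2)] among $(0,0)$ and the pairs $(\bar x_s,\bar\tau_s)$, the function $(\xi,q)\mapsto w^\top q-4\bar x_{t+N}\xi$ is minimized only at $(\bar x_{t+N},\bar\tau_{t+N})$.
\end{enumerate}
We claim that MO-LMPC then stalls at $\bar\bz$. Assume that all stored trajectories equal $\bar\bz$, and that the current state and budget are $\bar x_t$ and $\bar\tau_t$. Every plan satisfies
\[
w^\top J=\Bigl[\sum_{s=t}^{t+N-1}h_w(y_s)+4\bar x_{t+N}\xi\Bigr]+\bigl[w^\top q-4\bar x_{t+N}\xi\bigr].
\]
The first bracket is strictly convex in the $N$ predicted states. Its gradient vanishes at the stored states, by (P1) and $4(\bar x_{t+N}-\bar x_{t+N-1})+4\bar x_{t+N}=0$. By (P2), the second bracket is minimized over $\cS^j$ only at the stored terminal pair. So the stored plan, which costs $\bar\tau_t$, is the only plan with $J\le\bar\tau_t$. Induction on $t$ and $j$ gives $\bz^j=\bar\bz$. On the other hand, the $g_s$ span $\R^2$, so a small change of two states strictly lowers both costs. This proves the claim.

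(i) Let $\psi$ be a $C^\infty$ function that vanishes for $|x|\ge1/4$, with $\psi(0)=0$ and $\psi'(0)=1$. Put $a_k=2^{-k^2}$. Let $c_k=(2,-1)$ for odd $k$ and $c_k=(-1,2)$ for even $k$, and define
\[
(\phi_1(x),\phi_2(x))=\epsilon\sum_{k\ge1}c_k\,e^{-1/a_k}\,\psi(x/a_k-1).
\]
The terms have disjoint supports, and $e^{-1/a_k}a_k^{-d}\to0$ for every $d$. So the $\phi_i$ are $C^\infty$, with all derivatives zero at the origin. Fix $\epsilon>0$ so small that $|\phi_i''|\le1$. Then $h_i-\frac12|\cdot|^2$ is convex, and $h_i$ has minimum $0$ at the origin.

Given $N$, take $\bar x_s=2^{-N^2-s}$. Both $\phi_i$ vanish at these points, so $\bar\tau_{s,i}=2\bar x_s^2$ by \eqref{eq:ctg}. Property (P2) then holds for every $w$, because $2\xi^2-4\bar x_{t+N}\xi$ is minimized only at $\xi=\bar x_{t+N}$. The vector $g_s$ is a positive multiple of $c_k$ if $N^2+s=k^2$, and is zero otherwise. These vectors span $\R^2$. The squares from $N^2$ on are more than $N$ apart, so each window contains at most one nonzero $g_s$. Thus (P1) holds with $w=(1/3,2/3)$ or $w=(2/3,1/3)$.

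(ii) Take $\phi_2=0$ and
\[
\phi_1(x)=\epsilon x^2\prod_{s=2}^N(x-2^{-s})^2,\qquad\bar x_0=1+\tfrac14\phi_1'(\tfrac12),\qquad\bar x_s=2^{-s}\quad(s\ge1).
\]
The polynomial $\phi_1''/\epsilon$ is bounded below. For small $\epsilon>0$ we therefore have $\phi_1''\ge-1$, $1<\bar x_0<2$ and $V_i(\bar\bz)\le3$. Direct calculation gives
\[
g_1=(0,-\phi_1'(\tfrac12)),\qquad g_s=0\quad(2\le s\le N),\qquad g_s=(\phi_1'(2^{-s}),0)\quad(s>N).
\]
These span $\R^2$, since $\phi_1'$ is positive at $1/2$ and at all small $x>0$. For $t\ge1$ take $w=(0,1)$, and for $t=0$ take $w=(1,0)$. Then (P1) holds. By \eqref{eq:ctg}, $\bar\tau_{s,i}\ge2\bar x_s^2$, with equality when $i=2$ and $s\ge1$. This gives (P2) for $t\ge1$. For $t=0$ we have $\bar\tau_{N,1}=2\bar x_N^2+O(\epsilon)$, while $2(\xi-\bar x_N)^2\ge2\cdot4^{-N-1}$ at the origin and at every other stored state. So (P2) holds for small $\epsilon$.
\end{proof}

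Both examples satisfy the hypotheses of \cite[Thm.~3]{NVB} and violate its conclusion. The argument in \cite{NVB} shows that a fixed point solves the predictive control problem for the horizon in use, and then lets the horizon tend to infinity. However, a fixed point for one horizon need not be a fixed point for a longer one. The feasibility and monotonicity results of \cite{NVB} are unaffected.

No constraint on states or inputs is active in these examples, so the obstruction differs from the failure of LICQ observed in \cite{RLMFJ}. Example (i) satisfies all hypotheses of Thm.~\ref{thm:main} except analyticity. Example (ii) shows that $N_0$ cannot be bounded in terms of the system, $E$ and bounds on the Hessians over $\cZ$. In particular, the horizon bounds of Thm.~\ref{thm:quad} do not extend to polynomial costs of arbitrary degree.

\section{Conclusion}

For a controllable linear system with an interior goal and strongly convex costs that are analytic near the goal, MO-LMPC with a sufficiently long fixed horizon converges geometrically to a Pareto optimal trajectory. The same statement is false for $C^\infty$ costs. For convex quadratic costs, one of them positive definite, an explicit horizon makes every limit point Pareto optimal.

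The constants of Thm.~\ref{thm:main} are not explicit. When some quadratic costs are only semidefinite, we have not proved that the limit point is unique, or that the closed-loop costs converge to its costs. Costs that are not differentiable at the goal, such as the energy cost in the simulation of \cite{NVB}, are not covered by either positive result.

\end{document}
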